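# Accelerating Sharp Lagrangian Duality: a Penalty Threshold and the Optimal Number of Subproblems

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many sharp Lagrangian subproblems, each solved globally, are needed for a nonconvex equality constrained problem when the penalty parameter may not exceed a given value $c$. Suppose that there is a dual solution $(y^*,a)$ with $\|y^*\|\le R$ and $a<c$, and that the perturbation function lies within $\rho\|z\|$ of a convex function, where $a\le\rho\le\infty$. Let $0\le\varepsilon\le\min\{1/2,(c-a)^2/R^2\}$. In the worst case over such problems of all dimensions, the best deterministic method needs, up to absolute constants,

$$1+\min\left\{\frac{R^2}{(c-a)^2},\ \frac{\big(c^2R\ln(1/\varepsilon)\big)^{2/3}}{(c-\rho)_+^2}\right\}$$

subproblems to obtain a Lagrangian minimizer with relative constraint violation at most $\varepsilon$. For $\varepsilon>0$, acceleration is therefore possible exactly when $c>\rho$, although the primal problem is nonconvex and the dual is nonsmooth. The accelerated bound is attained by a subgradient method with momentum whose only parameter is $c$. It applies, for instance, to separable mixed-integer problems with a smooth elastic supply.

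**Keywords.** Nonconvex optimization, sharp Lagrangian, modified subgradient algorithm, exact penalty, acceleration, oracle complexity.

## 1 Introduction

The sharp augmented Lagrangian closes the duality gap of a nonconvex problem by adding a multiple of the norm of the constraint residual to the ordinary Lagrangian [20, Chapter 11]. This multiple, the penalty parameter, becomes a dual variable alongside the multiplier. The dual problem is concave, and it has solutions for broad classes of problems, including rational mixed-integer linear programs [10].

Gasimov [11] proposed solving this dual by a modified subgradient algorithm (MSG), which was studied further in [2]. Burachik, Iusem and Melo [3] found stepsizes that do not involve the optimal value, give primal convergence, and yield finite termination when a dual solution exists. A bundle method was later given in [7], and a general convergence theory in [8].

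If a dual solution exists, one subproblem with a huge penalty already solves the problem. The reason for iterating, as explained in [3, Remark 4.1], is to avoid such a penalty. MSG achieves this only in part: its final penalty is at least half of what the pure penalty method needs (Remark 3.1). This raises the question studied here. *If the penalty may never exceed $c$, how many subproblems are needed?*

For convex problems much is known. There a sharp Lagrangian subproblem amounts to maximizing the ordinary dual function over a ball of radius $c$ (see [18, Example 2.1]). Repeating such steps reaches a solution at distance $R$ in about $R^2/c^2$ steps [13, 19]. Monteiro–Svaiter acceleration [15] gives an approximate solution in $(R/c)^{2/3}$ steps, up to logarithms, and this exponent is optimal [5, 4]. For nonconvex problems the ball interpretation fails. The dual function at a fixed penalty is then just a nonsmooth concave function, a setting in which acceleration is generally impossible.

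In this paper we show that acceleration survives nonconvexity above an exact threshold. Let $a<c$ be an exact penalty for some multiplier of norm at most $R$. Let $\rho\in[a,\infty]$ measure the distance of the perturbation function from convexity, in the sense of Definition 2.1. Set

$$B:=\min\left\{\frac{R^2}{(c-a)^2},\ \frac{\big(c^2R\ln(1/\varepsilon)\big)^{2/3}}{(c-\rho)_+^2}\right\},\tag{1.1}$$

where the second term is $+\infty$ if $c\le\rho$ or $\varepsilon=0$. Our main result, Theorem 5.2, concerns accuracies $\varepsilon\le\min\{1/2,(c-a)^2/R^2\}$. It states that the optimal dimension-independent number of subproblems is of order $1+B$. In particular:

* For $a<c\le\rho$, no method beats plain normalized subgradient steps.
* For $c>\rho$ and $\varepsilon>0$, the exponent of $R$ drops from $2$ to $2/3$. The factor $(c-\rho)^{-2}$ paid near the threshold is unavoidable.

The accelerated method needs none of $R$, $a$, $\rho$, $\varepsilon$ or the optimal value. The lower bound also covers every radial augmenting term of slope at most $c$, and randomized methods with bounded multipliers. To our knowledge, neither the accelerated bound nor its optimality was known for nonconvex problems.

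Several tools are borrowed. Algorithm 1 is analyzed by the perceptron argument [17]. The outer loop of Algorithm 2 adapts the damped momentum and the multiplicative parameter update of [4], and running subgradient steps inside such a loop goes back at least to [6]. The lower bound uses the resisting oracle of [16] and random rotations as in [22]. There are two main new ingredients. One is a checkable inequality that replaces the ball interpretation and reverses the estimate behind [3, Proposition 2.2]. The other is a family of nonconvex problems on which each subproblem reveals at most two new directions.

Section 2 describes the problem class and gives examples. Section 3 treats the plain method and Section 4 the accelerated one. Section 5 contains the lower bound and the main theorem.

Throughout, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Euclidean norm and scalar product, and $t_+=\max\{t,0\}$.

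## 2 Preliminaries

Consider the problem

$$\text{minimize } f(x)\quad\text{s.t.}\quad x\in K,\quad h(x)=0.\tag{P}$$

Here $K\subset\mathbb R^n$ is compact, $f:\mathbb R^n\to\mathbb R$ is lower semicontinuous, and $h:\mathbb R^n\to\mathbb R^m$ is continuous. We assume that (P) is feasible, with optimal value $M_P$, and that $H:=\max_K\|h\|>0$. The perturbation function is

$$v(z):=\inf\{f(x):x\in K,\ h(x)=z\}.$$

For $y\in\mathbb R^m$ and $c\ge0$, define

$$L(x,y,c):=f(x)-\langle y,h(x)\rangle+c\|h(x)\|,\qquad q(y,c):=\min_{x\in K}L(x,y,c),$$

and let $A(y,c)$ be the set of minimizers. Clearly $q\le M_P$. There is no duality gap [3, Section 2], so the dual solution set is $D_*=\{(y,c):q(y,c)=M_P\}$.

**Proposition 2.1** *Let $x\in A(y,c)$ and $z=h(x)$.*

*(i) $f(x)=v(z)$ and $f(x)\le M_P+\langle y,z\rangle$. If $z=0$, then $x$ solves (P) and $(y,c)\in D_*$.*

*(ii) $q(y',c)\le L(x,y',c)=q(y,c)-\langle z,y'-y\rangle$ for all $y'$.*

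*(iii) If $(y^*,a)\in D_*$, then $\langle y-y^*,z\rangle\ge(c-a)\|z\|$.*

*Proof.* Among points with residual $z$, the functions $L(\cdot,y,c)$ and $f$ differ by a constant. Together with $L(x,y,c)\le M_P$, this gives (i). Item (ii) holds by definition. Item (iii) is a rearrangement of $L(x,y,c)\le M_P\le L(x,y^*,a)$. □

A *call* at $(y,c')$ returns an arbitrary *answer* $x\in A(y,c')$, along with $f(x)$ and $h(x)$. A *method* chooses each call from the earlier answers and has no other access to (P). An answer with $\|h(x)\|\le\varepsilon H$ is an *$\varepsilon$-solution*. By (i), an observation that goes back to Everett [9], such a point solves (P) exactly after the right-hand side is changed by at most $\varepsilon H$.

Our algorithms start from the multiplier $0$. Another starting point $y_0$ is handled by replacing $f$ with $f-\langle y_0,h\rangle$.

**Definition 2.1** *Let $R>0$ and $0\le a\le\rho\le\infty$, with $a$ finite. Problem (P) belongs to $\mathcal P(R,a,\rho)$ if $(y^*,a)\in D_*$ for some $y^*$ with $\|y^*\|\le R$ and, when $\rho<\infty$, some convex function $g:\mathbb R^m\to\mathbb R\cup\{+\infty\}$ satisfies*

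$$g(z)-\rho\|z\|\le v(z)\le g(z)+\rho\|z\|\qquad\text{for all }z.\tag{2.1}$$

*We write $N(R,a,\rho,c,\varepsilon)$ for the least $N$ such that some deterministic method, using only penalties $c'\le c$, obtains an $\varepsilon$-solution within $N$ calls for every problem of this class, in every dimension.*

The class $\mathcal P(R,a,\infty)$ imposes no structure beyond the dual solution. Condition (2.1) implies that $h(K)$ is convex. It holds whenever $v$ differs on $h(K)$ from a convex function with domain $h(K)$ by a $\rho$-Lipschitz function, since we may add a constant to $g$. If (2.1) holds and $y^*\in\partial g(0)$, then $v(z)\ge v(0)+\langle y^*,z\rangle-\rho\|z\|$, so $(y^*,\rho)\in D_*$.

The accelerated method needs only the following property, in which $0<\gamma\le c$ and $\delta\ge0$.

**(A)** For all $y\in\mathbb R^m$, all finite families $x_i\in K$ and all convex weights $\omega_i$,

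$$q(y,c)\le\sum_i\omega_iL(x_i,y,c)-\gamma\sum_i\omega_i\|h(x_i)\|+2c\Big\|\sum_i\omega_ih(x_i)\Big\|+\delta .$$

To interpret this, recall from the proof of [3, Proposition 2.2] that $q(y,c)\ge q(w,c-\gamma)$ whenever $\|w-y\|\le\gamma$. Thus a move of the multiplier can always be replaced by an increase of the penalty. Property (A) follows from the reverse statement

$$q(y,c)\le\max_{\|w-y\|\le2c}q(w,c-\gamma)+\delta\qquad\text{for all }y.$$

**Lemma 2.1** *If (2.1) holds and $c>\rho$, then (A) holds with $\gamma=c-\rho$ and $\delta=0$.*

*Proof.* Let $z_i=h(x_i)$ and $\bar z=\sum\omega_iz_i$. By (2.1) and the convexity of $g$,

$$v(\bar z)\le\sum\omega_ig(z_i)+\rho\|\bar z\|\le\sum\omega_i\big(f(x_i)+\rho\|z_i\|\big)+\rho\|\bar z\|.$$

Insert this into $q(y,c)\le v(\bar z)-\langle y,\bar z\rangle+c\|\bar z\|$ and use $c+\rho\le2c$. □

### 2.1 Examples

In the first two examples, $K_1,\dots,K_k$ are arbitrary compact sets, possibly discrete, and $f_i$, $h_i$ are continuous. Put $K_0=\prod K_i$, $f_0(x)=\sum f_i(x_i)$ and $h_0(x)=\sum h_i(x_i)$. Let $D$ bound the diameters of the sets $h_i(K_i)\subset\mathbb R^m$, and set $\sigma=D\sqrt{(m+1)/2}$.

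**Proposition 2.2**

*(i) If $(K,f,h)=(K_0,f_0,h_0)$, then (A) holds for every $c>0$, with $\gamma=c$ and $\delta=c\sigma$.*

*(ii) Add an elastic supply $s\in\mathbb R^m$ whose cost $\theta$ is convex with $\beta$-Lipschitz gradient, $\beta>0$. That is, let $f(x,s)=f_0(x)+\theta(s)$, $h(x,s)=h_0(x)+s$ and $K=\{(x,s):x\in K_0,\ \|h(x,s)\|\le H\}$. Then (2.1) holds with $\rho=\beta\sigma$, and $\partial g(0)\neq\emptyset$.*

*Proof.* Let $C$ be the convex hull of $(f_0,h_0)(K_0)\subset\mathbb R^{m+1}$, and take $(\alpha,\zeta)\in C$. By the Shapley–Folkman lemma [21], $(\alpha,\zeta)$ is a sum of points of the convex hulls of the sets $(f_i,h_i)(K_i)$, of which all but at most $m+1$ lie in the sets themselves. Randomize the exceptional terms independently, as in [1]. Each contributes variance at most $D^2/2$, so we obtain a random point $X\in K_0$ with

$$\mathbb Ef_0(X)=\alpha,\qquad\mathbb Eh_0(X)=\zeta,\qquad\mathbb E\|h_0(X)-\zeta\|^2\le\sigma^2.$$

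For (i), let $(\alpha,\zeta)$ be the weighted mean of the values of $(f,h)$ at the points in (A). Then $q(y,c)\le\mathbb EL(X,y,c)\le\alpha-\langle y,\zeta\rangle+c\|\zeta\|+c\sigma$.

For (ii), define on all of $\mathbb R^m$

$$V(z)=\min_{x\in K_0}\{f_0(x)+\theta(z-h_0(x))\},\qquad G(z)=\min_{(\alpha,\zeta)\in C}\{\alpha+\theta(z-\zeta)\}.$$

Then $G$ is finite and convex, and $v=V$ on the ball of radius $H$. The random point above shows that $W:=V-G$ takes values in $[0,\beta\sigma^2/2]$.

Fix $z$, a minimizer $x$ for $V(z)$, and $\xi\in\partial G(z)$. With $\pi=\nabla\theta(z-h_0(x))-\xi$ we have

$$W(z+e)\le W(z)+\langle\pi,e\rangle+\tfrac\beta2\|e\|^2\qquad\text{for all }e.$$

The choice $e=-\pi/\beta$ gives $\|\pi\|\le\beta\sigma$. Subdividing segments then shows that $W$ is $\beta\sigma$-Lipschitz. Take $g=G+W(0)$ on the ball and $g=+\infty$ outside it. □

In (ii), $\rho$ depends neither on the number of units nor on their costs, which may make $R$ arbitrarily large. The next example includes dispatch problems whose convex costs carry a nonconvex ripple.

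**Proposition 2.3** *Let $K$ be a box, $h(x)=Ex-b$, and $f=\Phi+\psi$, where $\Phi(x)=\sum_j\phi_j(x_j)$ with each $\phi_j:\mathbb R\to\mathbb R$ convex, and $\psi$ is $\beta$-Lipschitz. Let $1/\chi$ be the least singular value among all submatrices formed by linearly independent columns of $E$. Then (2.1) holds with $\rho=\beta\chi$.*

*Proof.* We use the exchange argument of proximity theory [14]. Let $G$ be the convex perturbation function obtained with $\psi=0$. For $z,z'\in h(K)$, let $x$ attain $v(z)$ and let $x'$ attain $G(z')$.

Consider the polyhedron of vectors $d$ with $Ed=z'-z$ whose entries are zero or have the sign of the corresponding entries of $x'-x$. It contains $x'-x$ and contains no line. Its vertices are supported on independent columns, so they have norm at most $\chi\|z'-z\|$. Hence $x'-x=d+e$, where $d$ is a convex combination of vertices, $Ee=0$, and $e$ obeys the same sign restrictions.

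Both $x+d$ and $x+e$ lie coordinatewise between $x$ and $x'$. They therefore belong to $K$, and $\Phi(x+d)+\Phi(x+e)\le\Phi(x)+\Phi(x')$. Since $\Phi(x+e)\ge G(z)$,

$$v(z')\le f(x+d)\le v(z)+G(z')-G(z)+\beta\chi\|z'-z\|.$$

Thus $v-G$ is $\beta\chi$-Lipschitz on $h(K)$. □

## 3 Algorithm 1

The first algorithm uses the normalized multiplier step of [3, Section 4], but keeps the penalty fixed.

**Step 0.** Take $0\le a<c$. Set $y_0:=0$ and $k:=0$.

**Step 1 (Subproblem).** Find $x_k\in A(y_k,c)$. If $h(x_k)=0$, stop.

**Step 2 (Multiplier update).** Set $y_{k+1}:=y_k-(c-a)\,h(x_k)/\|h(x_k)\|$. Increase $k$ by one and go to Step 1.

**Theorem 3.1** *If $(y^*,a)\in D_*$ and $\|y^*\|\le R$, then Algorithm 1 stops at a primal solution after at most $1+R^2/(c-a)^2$ calls.*

*Proof.* Let $z=h(x)\ne0$ with $x\in A(y,c)$, and let $0<s\le c-a$. By Proposition 2.1(iii),

$$\big\|y-sz/\|z\|-y^*\big\|^2\le\|y-y^*\|^2-2s(c-a)+s^2\le\|y-y^*\|^2-s(c-a).\tag{3.1}$$

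With $s=c-a$, Step 2 can therefore be executed at most $R^2/(c-a)^2$ times. □

**Remark 3.1** Started at $y_0=0$, the algorithms of [3] keep $c_k\ge\|y_k\|$. If they stop at iteration $k$, then $(y_k,c_k)\in D_*$, and so $(0,2c_k)\in D_*$ by [3, Corollary 2.1]. Hence $2c_k$ is exact without any multiplier. For $f(x)=Rx$, $h(x)=x$ and $K=[-1,1]$, this forces $c_k\ge R/2$, although $(R,0)\in D_*$.

## 4 Algorithm 2

Fix $c>0$ and write $Q(y):=q(y,c)$. The basic operation is a *sweep* from a point $w$ with an integer parameter $\nu\ge1$. Put $y_1=w$. For $i=1,\dots,\nu^2$, find $x_i\in A(y_i,c)$ and set $z_i=h(x_i)$. If $z_i=0$, the whole algorithm stops. Otherwise set

$$\mu_i=\frac{c}{\nu\|z_i\|},\qquad y_{i+1}=y_i-\mu_iz_i.$$

The sweep returns

$$\lambda=\sum_i\mu_i,\qquad d=\sum_i\mu_iz_i,\qquad\ell(y)=\frac1\lambda\sum_i\mu_iL(x_i,y,c),$$

together with a point $w^+\in\{y_1,\dots,y_{\nu^2}\}$ at which $Q$ is largest. The function $\ell$ is affine and is known from the answers.

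**Step 0.** Set $\nu:=1$.

**Step 1 (Start of a stage).** Perform a sweep from $0$. Set $p:=w^+$, $u:=-d$, $\Lambda:=\lambda$ and $\tau:=1/2$.

**Step 2 (Subproblems and test).** Perform a sweep from $w:=(1-\tau)p+\tau u$. If

$$\lambda\big(\ell(p)-Q(p)\big)\ge2c^2-\tfrac12\|d\|^2,\tag{4.1}$$

go to Step 3. Otherwise double $\nu$ and go to Step 1.

**Step 3 (Update).** Put

$$t:=\min\left\{\frac1{2\tau^2},\ \frac{\Lambda}{(1-\tau)\lambda}\right\}.$$

a) Replace $u$ by $u-t\tau d$ and $\Lambda$ by $\Lambda+t\tau\lambda$. Replace $p$ by $w^+$ if $Q(w^+)>Q(p)$.

b) If $t=1/(2\tau^2)$, replace $\tau$ by $\tau/2$ (a *down step*). Otherwise replace $\tau$ by $\min\{2\tau,1/2\}$ (an *up step*).

Go to Step 2.

The test (4.1) needs no additional call, because $p$ is a multiplier used earlier.

### 4.1 Convergence results

**Lemma 4.1** *Every completed sweep satisfies, for all $y$,*

$$\lambda Q(y)\le\lambda\ell(y)\le\lambda Q(w^+)-\langle d,y-w\rangle-\tfrac12\|d\|^2+\tfrac12c^2.\tag{4.2}$$

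*Proof.* By Proposition 2.1(ii), $Q\le\ell$ and

$$\lambda\ell(y)=\sum\mu_iQ(y_i)-\langle d,y-w\rangle-\sum\mu_i\langle z_i,w-y_i\rangle.$$

Summing the identities $\|w-y_{i+1}\|^2=\|w-y_i\|^2+2\mu_i\langle z_i,w-y_i\rangle+c^2/\nu^2$ shows that the last sum equals $(\|d\|^2-c^2)/2$. Finally, $Q(y_i)\le Q(w^+)$. □

In the next two lemmas, $y^*$ is a maximizer of $Q$ with $\|y^*\|\le R$. Property (A) is not assumed. Define

$$\Delta(y):=Q(y^*)-Q(y),\qquad\mathcal E:=\Lambda\,\Delta(p)+\tfrac12\|u-y^*\|^2\ \ge0.$$

**Lemma 4.2** *After Step 1 we have $\mathcal E\le(R^2+c^2)/2$. Each execution of Step 3 decreases $\mathcal E$ by at least $tc^2/2$.*

*Proof.* Taking $w=0$ and $y=y^*$ in (4.2) gives $\lambda\Delta(w^+)+\frac12\|d+y^*\|^2\le\frac12\|y^*\|^2+\frac12c^2$. This is the first claim.

Now suppose that (4.1) holds, and let $y=(1-\tau)p+\tau y^*$. Since $\ell$ is affine, $\ell\ge Q$ and $1-\tau\ge1/2$,

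$$\begin{aligned}\lambda\ell(y)&\ge\lambda\big[(1-\tau)Q(p)+\tau Q(y^*)\big]+\tfrac12\lambda\big(\ell(p)-Q(p)\big)\\&\ge\lambda\big[(1-\tau)Q(p)+\tau Q(y^*)\big]+c^2-\tfrac14\|d\|^2.\end{aligned}$$

Combining this with (4.2) and $y-w=\tau(y^*-u)$, we get

$$\lambda\big[\Delta(w^+)-(1-\tau)\Delta(p)\big]+\tau\langle d,y^*-u\rangle+\tfrac14\|d\|^2\le-\tfrac12c^2.\tag{4.3}$$

Let primes denote the values after Step 3. Since $t\tau^2\le1/2$,

$$\tfrac12\|u'-y^*\|^2\le\tfrac12\|u-y^*\|^2+t\big[\tau\langle d,y^*-u\rangle+\tfrac14\|d\|^2\big].$$

The numbers $\Lambda-t(1-\tau)\lambda$ and $t\lambda$ are nonnegative and add up to $\Lambda'$. Also $\Delta(p')=\min\{\Delta(p),\Delta(w^+)\}$. Therefore

$$\Lambda'\Delta(p')\le\Lambda\Delta(p)+t\lambda\big[\Delta(w^+)-(1-\tau)\Delta(p)\big].$$

Add the last two inequalities and apply (4.3). □

**Lemma 4.3** *Let $0<\varepsilon<1$ and $r=\ln(16/\varepsilon)$. Run Algorithm 2 until its first $\varepsilon$-solution, or forever if there is none. Then each stage contains at most*

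$$T:=27\big(r+(Rr/c)^{2/3}\big)$$

*sweeps, and every multiplier used has norm at most $7(R+c\sqrt r)$.*

*Proof.* Fix a stage and put $\lambda_0=\nu c/H$. A sweep containing no $\varepsilon$-solution satisfies

$$\lambda_0\le\lambda\le\lambda_0/\varepsilon.\tag{4.4}$$

Consider any finite initial part of the stage. For $\tau\in\{1/2,1/4,\dots\}$, let $n_\uparrow(\tau)$ and $n_\downarrow(\tau)$ count the up and down steps taken from the value $\tau$. Passages from $\tau$ to $\tau/2$ alternate with passages back, so

$$n_\uparrow(\tau/2)\le n_\downarrow(\tau)\le n_\uparrow(\tau/2)+1.\tag{4.5}$$

By Lemma 4.2, a down step decreases $\mathcal E$ by at least $c^2/(4\tau^2)$. Hence

$$\sum_\tau n_\downarrow(\tau)\,\tau^{-2}\le S:=2(1+R^2/c^2).\tag{4.6}$$

Next we bound the up steps, using that $\Lambda$ never decreases within a stage. At a down step from $\tau$ we have $\Lambda\ge(1-\tau)\lambda/(2\tau^2)\ge\lambda_0/(4\tau^2)$. A value $\tau<1/2$ is first reached by a down step from $2\tau$, and $\Lambda\ge\lambda_0$ from the start. Thus $\Lambda\ge\lambda_0/(16\tau^2)$ whenever the current value is $\tau$.

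At an up step from $\tau$ we have $\Lambda<\lambda/(2\tau^2)\le\lambda_0/(2\varepsilon\tau^2)$, and $\Lambda$ is multiplied by $1/(1-\tau)\ge e^\tau$. The ratio of these upper and lower bounds on $\Lambda$ is $8/\varepsilon$. Consequently

$$n_\uparrow(\tau)\le1+\tau^{-1}\ln(8/\varepsilon)\le r/\tau.\tag{4.7}$$

Fix $\theta\in(0,1/2]$. From (4.5) and (4.7),

$$\sum_{\tau\ge\theta}n_\uparrow(\tau)\le\frac{2r}\theta,\qquad\sum_{\tau\ge2\theta}n_\downarrow(\tau)\le\sum_{\tau\ge2\theta}\frac{3r}{\tau}\le\frac{3r}\theta.$$

From (4.5) and (4.6),

$$\sum_{\tau<\theta}n_\uparrow(\tau)\le\sum_{\tau<2\theta}n_\downarrow(\tau)\le4\theta^2S.$$

So Step 3 is executed at most $5r/\theta+8\theta^2S$ times. If $S<8r$, take $\theta=1/2$ to get at most $26r$. Otherwise take $\theta=(r/S)^{1/3}$ to get $13r^{2/3}S^{1/3}\le17(r+(Rr/c)^{2/3})$. Only the first and last sweeps of the stage remain to be counted. Since $r>2$, the bound $T$ follows.

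For the multipliers, Proposition 2.1(ii) gives $\langle z_i,y_i-y^*\rangle\ge\Delta(y_i)\ge0$. Hence $\|y_i-y^*\|^2\le\|w-y^*\|^2+c^2$ throughout a sweep. Moreover, $\|u-y^*\|^2\le R^2+c^2$ by Lemma 4.2, and $p$ is an earlier multiplier of the stage. By induction, the multipliers of the $k$-th sweep satisfy $\|y-y^*\|^2\le R^2+kc^2$. Young's inequality gives $Tc^2\le9R^2+45rc^2$, and the claim follows. □

Property (A) now enters, to show that short sweeps pass the test.

**Theorem 4.1** *Suppose that (A) holds and that $q(\cdot,c)$ has a maximizer of norm at most $R$. Let $0<\varepsilon<1$ satisfy $\varepsilon H\ge2\delta/\gamma$, and put $r=\ln(16/\varepsilon)$. Then Algorithm 2 obtains an $\varepsilon$-solution $x$ within*

$$10^4\,\frac{c^2}{\gamma^2}\left(r+\Big(\frac{Rr}{c}\Big)^{2/3}\right)$$

*calls, and $f(x)\le M_P+7(R+c\sqrt r)\,\varepsilon H$.*

*Proof.* Consider a sweep in Step 2 that contains no $\varepsilon$-solution. Apply (A) at $y=p$ with the weights $\mu_i/\lambda$. Since $\sum\mu_i\|z_i\|=\nu c$,

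$$\lambda\big(\ell(p)-Q(p)\big)\ge\gamma\nu c-2c\|d\|-\lambda\delta.$$

By (4.4), $\lambda\delta\le\gamma\nu c/2$. Also $2c\|d\|\le2c^2+\frac12\|d\|^2$. Therefore (4.1) holds whenever $\nu\ge8c/\gamma$.

It follows that all stages up to the first $\varepsilon$-solution have $\nu<16c/\gamma$. By Lemma 4.3, they make at most $T\sum\nu^2\le\frac43(16c/\gamma)^2\,T$ calls, which is within the stated bound. The estimate for $f(x)$ follows from Proposition 2.1(i) and Lemma 4.3. □

For Proposition 2.2(ii) with $c=2\beta\sigma$, Theorem 4.1 gives $O(r+(Rr/\beta\sigma)^{2/3})$ calls, whereas Theorem 3.1 gives $1+(R/\beta\sigma)^2$. For Proposition 2.2(i), it gives the accelerated rate down to the violation $2\sigma$, for every $c>0$ at which $q(\cdot,c)$ has a maximizer.

Primal convergence does not require (A).

**Theorem 4.2** *Suppose that $(y^*,a)\in D_*$ for some $a<c$. Then one of the following holds.*

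*(i) Algorithm 2 stops at a primal solution.*

*(ii) The answers whose residual norm is smaller than all earlier ones form an infinite sequence, and all its accumulation points are primal solutions.*

*Proof.* Suppose that the algorithm does not stop, and let $R=\|y^*\|$. Note that $y^*$ maximizes $Q$. If $c/\nu\le c-a$, then (3.1) shows that the sweep in Step 1 can be completed only if $\nu c(c-a)\le R^2$. Hence there are finitely many stages.

By Lemma 4.3, an $\varepsilon$-solution is then obtained for every $\varepsilon\in(0,1)$. So the sequence in (ii) is infinite, and its residuals tend to zero. Each of its terms $x$ with $\varepsilon:=\|h(x)\|/H<1$ is the first $\varepsilon$-solution, and therefore

$$f(x)\le M_P+7\big(R+c\sqrt{\ln(16/\varepsilon)}\big)\varepsilon H.$$

The conclusion follows from the continuity of $h$ and the lower semicontinuity of $f$. □

## 5 Optimality of the algorithms

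Throughout this section,

$$R>0,\qquad0\le a<c,\qquad a\le\rho\le\infty,\qquad0\le\varepsilon\le\min\{1/2,\,(c-a)^2/R^2\},\tag{5.1}$$

and $B$ is given by (1.1). For the lower bound we allow more general calls. Each call may minimize $f-\langle y,h\rangle+\varphi(\|h\|)$ over $K$, for any $c$-Lipschitz function $\varphi:[0,H]\to\mathbb R$ chosen by the method. The sharp Lagrangians with penalty $c'\le c$ are the case $\varphi(t)=c't$.

**Theorem 5.1** *Assume (5.1), and let $J$ be an integer with $1\le J\le B/16$.*

*(i) For every deterministic method and every $m\ge2J$, there are a problem in $\mathcal P(R,a,\rho)$ with $m$ constraints and a choice of minimizers for which none of the first $\lceil J/2\rceil$ answers is an $\varepsilon$-solution.*

*(ii) For randomized methods whose multipliers have norm at most $Y<\infty$, the same holds with probability at least $1/2$, provided that $m$ is large enough in terms of $Y$ and the other parameters.*

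We may assume $\varepsilon>0$, since $\varepsilon=0$ can be replaced by a positive number so small that $B$ does not change. We first construct the problems. Put

$$\gamma=(c-\rho)_+,\qquad\eta=\frac R{2\sqrt J},\qquad t_j=\varepsilon^{(j-1)/(2J)}\quad(j=1,\dots,J).$$

Since $a\le\rho$ and $J\le R^2/(16(c-a)^2)$,

$$\gamma\le c-a\le\eta/2,\qquad J\le1/(16\varepsilon).\tag{5.2}$$

Let $b=\lfloor c^2/\gamma^2\rfloor$ if $\gamma>0$, and $b=J$ if $\gamma=0$. Split $\{1,\dots,J\}$ into consecutive *groups* of $b$ indices, the last one possibly shorter. For $\xi\in\mathbb R^J$ define

$$\|\xi\|_{\rm g}=\Big(\sum_{\text{groups }G}\Big(\sum_{j\in G}|\xi_j|\Big)^2\Big)^{1/2}.$$

Then $\|\xi\|\le\|\xi\|_{\rm g}\le\sqrt b\,\|\xi\|$.

Let $\Sigma=\{\xi\ge0:\sum_j\xi_j/t_j\le1\}$. Given orthonormal vectors $e_1,\dots,e_J\in\mathbb R^m$, write $\xi_j=\langle x,e_j\rangle$ and define

$$K=\Big\{\sum_j\xi_je_j:\xi\in\Sigma\Big\},\qquad h(x)=x,\qquad f(x)=-\eta\sum_j\xi_j+\gamma\|\xi\|_{\rm g}-c\|\xi\|.\tag{5.3}$$

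For this problem $H=1$ and $M_P=0$.

**Lemma 5.1** *Problem (5.3) belongs to $\mathcal P(R,a,\rho)$.*

*Proof.* Let $g=-\eta\sum\xi_j$ on $K$ and $g=+\infty$ elsewhere. On $K$ we have $v-g=\gamma\|\xi\|_{\rm g}-c\|\xi\|$. Since $\gamma\sqrt b\le c$ and $c-\gamma\le\rho$, this lies between $-\rho\|\xi\|$ and $0$. Thus (2.1) holds when $\rho<\infty$.

Let $y^*=-(\eta+c-a)\sum e_j$. Then $\|y^*\|\le3R/4$ by (5.2). For $x\in K$,

$$L(x,y^*,a)\ge(c-a)\Big(\sum\xi_j-\|\xi\|\Big)\ge0.$$

Hence $(y^*,a)\in D_*$. □

Write $y^j=\langle y,e_j\rangle$. A call for (5.3) maximizes over $\Sigma$ the function

$$\Psi(\xi)=\sum_j(\eta+y^j)\xi_j-\gamma\|\xi\|_{\rm g}+\big[c\|\xi\|-\varphi(\|\xi\|)\big].$$

The term in brackets is a nondecreasing function of $\|\xi\|$.

For a proper subset $I$ of $\{1,\dots,J\}$, let $i_0$ be the smallest index outside $I$. Define $I^+$ by adding to $I$ the index $i_0$ and, if it exists, the smallest index outside $I$ in the group following that of $i_0$.

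**Lemma 5.2** *There is $\kappa>0$, depending only on $J$ and the parameters in (5.1), with the following property. If $I$ is a proper subset and $|y^j|\le\kappa$ for all $j\notin I$, then every maximizer $\xi$ of $\Psi$ over $\Sigma$ vanishes outside $I^+$ and satisfies $\|\xi\|>4\varepsilon$.*

*Proof.* Suppose that $\xi_j>0$ for some $j\notin I^+$. For an index $i<j$ outside $I$, put $\theta=t_i/t_j>1$. Modify $\xi$ by adding $\theta\xi_j$ to the $i$-th coordinate and setting the $j$-th coordinate to zero. The new point lies in $\Sigma$, and its Euclidean norm is not smaller. We choose $i$ so that $\Psi$ increases.

*Case 1: $j$ lies in the group of $i_0$ or in the next one.* Let $i$ be the index of the group of $j$ that was added to $I$. The sum over this group grows by $(\theta-1)\xi_j$, so $\|\xi\|_{\rm g}$ grows by at most that amount. Hence $\Psi$ increases by at least

$$\xi_j\big[(\eta-\gamma)(\theta-1)-\kappa(\theta+1)\big],$$

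and $(\eta-\gamma)(\theta-1)>0$ by (5.2).

*Case 2: $j$ lies in a later group.* Then $\gamma>0$. Take $i=i_0$, so that $j-i>b$. From $J\le B/16$ and $b\ge c^2/(2\gamma^2)$ we obtain

$$J^{3/2}\le\frac{c^2R\ln(1/\varepsilon)}{64\gamma^3}\le\frac{bR\ln(1/\varepsilon)}{32\gamma}.$$

Therefore

$$\ln\theta\ge\frac{b\ln(1/\varepsilon)}{2J}\ge\frac{16\gamma\sqrt J}R=\frac{8\gamma}\eta.$$

Now $\|\xi\|_{\rm g}$ grows by at most $\theta\xi_j$, so $\Psi$ increases by at least

$$\xi_j\big[\theta(\eta-\gamma)-\eta-\kappa(\theta+1)\big].$$

Since $\theta\ge1+8\gamma/\eta$ and $\gamma\le\eta/2$, we have $\theta(\eta-\gamma)-\eta\ge3\gamma>0$.

There are finitely many pairs $(i,j)$. We can thus choose $\kappa<\eta/2$ so small that all these increases are positive. This contradicts maximality and proves the first claim.

Next, raising $\xi_{i_0}$ increases $\Psi$ at a rate of at least $\eta-\gamma-\kappa>0$. So a maximizer satisfies $\sum\xi_j/t_j=1$. Since every $t_j>\sqrt\varepsilon$, we get $\sum\xi_j>\sqrt\varepsilon$. By (5.2), $\|\xi\|>\sqrt{\varepsilon/J}\ge4\varepsilon$. □

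*Proof of Theorem 5.1.* Let $I_0=\emptyset$ and $I_k=I_{k-1}^+$ for $1\le k\le\lceil J/2\rceil$. Each $I_{k-1}$ is proper, because it has at most $2(k-1)<J$ elements.

Answer the $k$-th call, made at the multiplier $y_k$, with the lexicographically largest maximizer of $\Psi$ among the points of $\Sigma$ supported on $I_k$. This answer, together with its values of $f$ and $h$, involves only the vectors $e_j$ with $j\in I_k$. Suppose that

$$|\langle y_k,e_j\rangle|\le\kappa\qquad\text{for all }j\notin I_{k-1}.\tag{5.4}$$

Then Lemma 5.2 shows that the answer is the lexicographically largest maximizer over all of $\Sigma$, and that it is not an $\varepsilon$-solution. It remains to arrange (5.4) for all $k\le\lceil J/2\rceil$.

For (i), choose the vectors as the method runs. After receiving $y_k$, choose the $e_j$ with $j\in I_k\setminus I_{k-1}$ to be orthonormal, orthogonal to the vectors chosen earlier, and orthogonal to $y_1,\dots,y_k$. At the end, choose the remaining $e_j$ in the same way. This is possible because $m\ge2J$, and (5.4) holds with left-hand side zero.

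For (ii), draw the orthonormal family uniformly at random. The multiplier $y_k$ is determined by the method's random choices and by the $e_j$ with $j\in I_{k-1}$. Conditionally on these, every other $e_j$ is uniform on the unit sphere of a subspace of dimension at least $m-J$. By Chebyshev's inequality and a union bound, (5.4) fails for some $k$ with probability at most $J^2Y^2/(\kappa^2(m-J))$. For large $m$ this is at most $1/2$. Averaging gives a fixed family with the required property. □

We can now state the main result.

**Theorem 5.2** *There is an absolute constant $C$ such that, under (5.1),*

$$\tfrac1{32}(1+B)\le N(R,a,\rho,c,\varepsilon)\le C(1+B).$$

*The upper bound is attained by Algorithm 1 when the first term in (1.1) is the minimum, and by Algorithm 2 otherwise.*

*Proof.* If $B<16$, the lower bound is trivial. Otherwise apply Theorem 5.1(i) with $J=\lfloor B/16\rfloor$, which gives $N\ge J/2+1\ge(1+B)/32$.

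If $B=R^2/(c-a)^2$, the upper bound is Theorem 3.1. Otherwise $\rho<c$ and $\varepsilon>0$. Put $\gamma=c-\rho$, which is at most $c-a$. Then

$$\frac{(c^2R\ln(1/\varepsilon))^{2/3}}{\gamma^2}=B<\frac{R^2}{(c-a)^2}\le\frac{R^2}{\gamma^2}.$$

Hence $\ln(1/\varepsilon)<R^2/c^2$, and so $\ln(1/\varepsilon)\le(R\ln(1/\varepsilon)/c)^{2/3}$.

By Lemma 2.1, (A) holds with $\delta=0$. The multiplier $y^*$ of Definition 2.1 maximizes $q(\cdot,c)$, since $q(y^*,c)\ge q(y^*,a)=M_P$. Also $\ln(16/\varepsilon)\le5\ln(1/\varepsilon)$. Theorem 4.1 therefore bounds the number of calls by a constant times $(c/\gamma)^2(R\ln(1/\varepsilon)/c)^{2/3}$, which equals $B$. □

**Remark 5.1** For a fixed number $m$ of constraints, the optimal count is $1+\min\{B,m\}$ up to a factor of order $\ln(2+R/(c-a))$. The lower bound is Theorem 5.1(i) with $J=\lfloor\min\{B/16,m/2\}\rfloor$.

For the upper bound, start from the ball of radius $R+c-a$ about $0$. Call at the centroid $y_k$ of the current set, with penalty $c$. If the answer is infeasible, keep the points $y$ with $\langle y_k-y,h(x_k)\rangle\ge0$. By Proposition 2.1(iii), the ball of radius $c-a$ about $y^*$ is never cut. By Grünbaum's theorem [12], each cut through the centroid multiplies the volume by at most $1-1/e$. So a primal solution is found within $1+3m\ln(1+R/(c-a))$ calls.

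**Remark 5.2** The results count globally solved subproblems, as in the model of [3], and say nothing about the cost of one subproblem. Within this model, a deterministic method gains nothing by outputting a point that is not an answer. Indeed, append to each $x$ in (5.3) the coordinate $\pm(2\varepsilon-\|x\|)_+$. By Lemma 5.2, none of the first $\lceil J/2\rceil$ answers reveals the sign, which is needed to name a point of $K$ with residual at most $\varepsilon$.

In Propositions 2.2(ii) and 2.3 the difference $v-g$ is $\rho$-Lipschitz, which is stronger than (2.1). If $c\le\rho$ or $c\ge4\rho$, then $\gamma=0$ or $b=1$, and the problems (5.3) have $v-g=-\min\{c,\rho\}\|z\|$. In these two ranges Theorem 5.2 therefore holds for the Lipschitz subclass too, and the threshold for acceleration is again $c=\rho$. We do not know the exact growth of the optimal count for that subclass as $c$ decreases to $\rho$.

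## References

[1] J. F. Bonnans, K. Liu, N. Oudjane, L. Pfeiffer and C. Wan. Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366, 2022.

[2] R. S. Burachik, R. N. Gasimov, N. A. Ismayilova and C. Y. Kaya. On a modified subgradient algorithm for dual problems via sharp augmented Lagrangian. *Journal of Global Optimization*, 34:55–78, 2006.

[3] R. S. Burachik, A. N. Iusem and J. G. Melo. A primal dual modified subgradient algorithm with sharp Lagrangian. *Journal of Global Optimization*, 46:347–361, 2010. Statement numbers refer to the preprint of November 2008.

[4] Y. Carmon, D. Hausler, A. Jambulapati, Y. Jin and A. Sidford. Optimal and adaptive Monteiro–Svaiter acceleration. arXiv:2205.15371, 2022.

[5] Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian. Acceleration with a ball optimization oracle. arXiv:2003.08078, 2020.

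[6] Y. Carmon, A. Jambulapati, Y. Jin and A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. arXiv:2105.01778, 2021.

[7] M. Cordova, W. de Oliveira and C. Sagastizábal. Revisiting augmented Lagrangian duals. *Mathematical Programming*, 196:235–277, 2022.

[8] M. V. Dolgopolik. Convergence analysis of primal-dual augmented Lagrangian methods and duality theory. arXiv:2409.13974, 2024.

[9] H. Everett. Generalized Lagrange multiplier method for solving problems of optimum allocation of resources. *Operations Research*, 11:399–417, 1963.

[10] M. J. Feizollahi, S. Ahmed and A. Sun. Exact augmented Lagrangian duality for mixed integer linear programming. *Mathematical Programming*, 161:365–387, 2017.

[11] R. N. Gasimov. Augmented Lagrangian duality and nondifferentiable optimization methods in nonconvex programming. *Journal of Global Optimization*, 24:187–203, 2002.

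[12] B. Grünbaum. Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific Journal of Mathematics*, 10:1257–1261, 1960.

[13] K. Gruntkowska, H. Li, A. Rane and P. Richtárik. The ball-proximal (="broximal") point method: a new algorithm, convergence theory, and applications. arXiv:2502.02002, 2025.

[14] D. S. Hochbaum and J. G. Shanthikumar. Convex separable optimization is not much harder than linear optimization. *Journal of the ACM*, 37:843–862, 1990.

[15] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM Journal on Optimization*, 23:1092–1125, 2013.

[16] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[17] A. B. J. Novikoff. On convergence proofs on perceptrons. *Proceedings of the Symposium on the Mathematical Theory of Automata*, 615–622, 1962.

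[18] K. A. Oikonomidis, A. Bodard, E. Laude and P. Patrinos. Global convergence analysis of the power proximal point and augmented Lagrangian method. arXiv:2312.12205, 2023.

[19] P. Richtárik and H. Li. A sharper theory of ball-proximal optimization: convergence and radius selection. arXiv:2609.35147, 2026.

[20] R. T. Rockafellar and R. J.-B. Wets. *Variational Analysis*. Springer, Berlin, 1998.

[21] R. M. Starr. Quasi-equilibria in markets with non-convex preferences. *Econometrica*, 37:25–38, 1969.

[22] B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.
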